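\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\T}{\mathbb T}
\newcommand{\F}{\mathcal F_\Omega}
\newcommand{\cC}{\mathcal C}
\newcommand{\cG}{\mathcal G}
\newcommand{\tO}{\widetilde O}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\sgn}{sign}
\DeclareMathOperator{\dist}{dist}

\title{Sampling Theory for Width-$s$ Implicit Neural Representations with General Fourier Features}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A shallow implicit neural representation (INR) with ReLU activation and Fourier features expresses an image as a linear combination of rectified trigonometric polynomials. Najaf and Ongie proved that training with generalized weight decay recovers such an image from low-pass Fourier samples in two cases: width one, and positive outer weights with four particular features in dimension two. We prove a width-$s$ sampling theorem for every finite set of integer frequencies and every dimension $d\ge2$. If the units are taken from a fixed compact set of nondegenerate units, a cutoff polynomial in $s$ gives exact recovery at every training width $W\ge s$. Units with positive outer weights may be arbitrarily close to each other. Negative outer weights are allowed on units at distance $\Delta$ from the others, at the price of a factor $\Delta^{-1}\log^2(e/\Delta)$ in the cutoff. The regularizer penalizes the $L^1$-norm of each pre-activation. We also show that the theorem is false for standard weight decay, and that without compactness it is false for every admissible weight decay, in both cases already at width three.
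\end{abstract}

\section{Introduction}
In imaging modalities such as MRI, the unknown is a function of continuous coordinates and the data are finitely many of its Fourier coefficients. An \emph{implicit neural representation} (INR) models this function by a neural network whose input is the spatial coordinate. A common design passes the coordinate through a layer of sinusoids and then through a ReLU network \cite{tancik}. The basic sampling question is how many coefficients guarantee that training returns the true image, even when the trained network is much wider than necessary.

Najaf and Ongie \cite{NO} answered this question in two settings. Their first theorem allows general Fourier features but only one unit. Their second allows $s$ units with positive outer weights, but only for $d=2$ and the four features $\cos2\pi x_1$, $\sin2\pi x_1$, $\cos2\pi x_2$, $\sin2\pi x_2$. These features share a Laplace eigenvalue, so a single differential operator turns every unit into a positive measure on its zero set. This property is lost as soon as one adds a bias or a second harmonic, and \cite{NO} leaves the case of several units with general features open.

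We treat that case. Theorem~\ref{thm:main} holds for arbitrary integer frequencies and all $d\ge2$, with a cutoff polynomial in the width. It is deterministic, and its nondegeneracy assumption concerns each unit on its own. In particular it is uniform over all arrangements of the positive units, including nested clusters far below the resolution of the samples. It also allows separated negative units. Theorem~\ref{thm:ellipsoid} records that the linear cutoff of \cite{NO} persists whenever the frequencies lie on an ellipsoid.

Theorem~\ref{thm:no} explains the form of these results. For the usual low-pass features, no admissible weight decay and no finite set of samples recovers all positive images of width three. Moreover, standard weight decay fails on every open set of nondegenerate units.

\subsection{Related Work}
The closest work is \cite{NO}, whose formulation we adopt. Its conference version \cite{NO24} conjectures a cutoff linear in $s$ for well-separated units, with regularizers different from ours. We do not settle that conjecture. Related algebraic models for piecewise constant images are studied in \cite{OJ}.

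Dual certificates, and their analysis in near and far regions, are standard in the super-resolution of point sources \cite{CFG}. Positive sources need no separation, because products of squares serve as certificates \cite{dCG}. This is also the idea behind the width-$s$ proof in \cite{NO}, and it is our starting point. Certificates for colliding sources in several dimensions are analyzed in \cite{PP}.

For ReLU networks fitted to point values, total variation methods are developed in \cite{AS,DBC}. Recent algorithms learn positive ReLU networks under Gaussian inputs in polynomial time \cite{DDWZ,Zheng}. These works concern other measurements and do not give exact recovery from Fourier samples.

We use several classical tools. Our interpolation lemma is modeled on the proof of the Chebyshev--Markov--Stieltjes inequalities \cite{KS}, and we use an isoperimetric inequality for log-concave densities \cite{LS}. The negative results rest on an ultrahyperbolic equation analogous to John's equation for the X-ray transform \cite{John}, and on Asgeirsson's mean value theorem \cite{Hor}.

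\section{Problem formulation}
Let $d\ge2$ and $\T^d=(\R/\Z)^d$. For a finite symmetric set $\Omega\subset\Z^d$, let $\F f=(\hat f[k])_{k\in\Omega}$. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L^2(\T^d)$.

\subsection{INR Architecture}
Fix a finite symmetric set $\Gamma\subset\Z^d$ of feature frequencies, and put $K_0=\max_{k\in\Gamma}\|k\|_\infty$. Let $V$ be the space of real trigonometric polynomials with frequencies in $\Gamma$. The Fourier features $\gamma$ form an orthonormal basis of $V$, so we identify an inner weight vector $w$ with $\sigma=w^\top\gamma\in V$, and $\|\sigma\|=\|w\|_2$. A shallow INR of width $W$ is
\[
f_\theta=\sum_{l=1}^W b_l[\sigma_l]_+,\qquad \theta=((b_l,\sigma_l))_{l=1}^W\in(\R\times V)^W .
\]
We call $\tau\in V$ a \emph{unit} if $\|\tau\|=1$. For units we set $\dist(\sigma,\tau)=\min_\pm\|\sigma\pm\tau\|$.

\subsection{Generalized Weight Decay Regularization}
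Following \cite{NO}, a function $\eta:V\to[0,\infty)$ is \emph{admissible} if it is continuous, positively $1$-homogeneous, and positive at every $\sigma$ with $[\sigma]_+\ne0$. The training problem for an image $f$ is
\begin{equation}\label{P}
\min_\theta\ \frac12\sum_{l=1}^W\big(b_l^2+\eta(\sigma_l)^2\big)\quad\text{s.t.}\quad \F f_\theta=\F f. \tag{$P_W$}
\end{equation}
A \emph{function space minimizer} is a function $f_\theta$ with $\theta$ optimal. By rescaling, the objective may be replaced by the \emph{cost} $\sum_l|b_l|\eta(\sigma_l)$ without changing these functions \cite[Lemma 1]{NO}. Our recovery results use the admissible function
\begin{equation}\label{eta}
\eta(\sigma)=\int_{\T^d}|\sigma(x)|\,dx .
\end{equation}
It depends neither on $f$ nor on $\Omega$. If $0\notin\Gamma$ it equals $2\int[\sigma]_+$, which is twice the weighting in \cite[Theorem 2]{NO} and has the same function space minimizers.

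\section{Theory}\label{sec:theory}
This section states the results. All proofs are in the appendices.

\subsection{Regular Units}
Call $\tau\in V$ \emph{regular} if its zero set $Z(\tau)$ is nonempty, $\nabla\tau\ne0$ on $Z(\tau)$, and every $h\in V$ that vanishes on a nonempty relatively open subset of $Z(\tau)$ is a multiple of $\tau$. Thus $[\tau]_+$ has a smooth crease, and any piece of the crease determines $\tau$ up to scale.

\begin{lemma}\label{lem:generic}
The regular units form an open subset of the unit sphere of $V$. If $\Gamma=\{\|k\|_\infty\le K_0\}$ with $K_0\ge1$, almost every unit that changes sign is regular. If $d=2$ and $\Gamma=\{\pm e_1,\pm e_2\}$, every unit allowed in \cite[Theorem 2]{NO} is regular.
\end{lemma}

\subsection{Exact Recovery of Shallow INRs}

\begin{theorem}[Width-$s$ INR, general Fourier features, $d\ge2$]\label{thm:main}
For every $\Gamma$ and every compact set $\cC$ of regular units there is a constant $p$ with the following property. Let $s\ge1$, $0<\Delta\le1$, and
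\[
f=\sum_{i=1}^sa_i[\tau_i]_+,\qquad \tau_i\in\cC,\quad a_i\ne0,
\]
where $\dist(\tau_i,\tau_j)\ge\Delta$ whenever $a_i<0$ and $j\ne i$. Suppose $\Omega\supseteq\{k\in\Z^d:\|k\|_\infty\le K\}$ with
\[
K\ge(2s)^p\,\Delta^{-1}\log^2(e/\Delta).
\]
Then for every $W\ge s$, $f$ is the unique function space minimizer of \eqref{P} with the weighting \eqref{eta}. In particular, if all $a_i$ are positive, $K\ge(2s)^p$ suffices and no separation is needed.
\end{theorem}

See Appendix~\ref{app:main} for the proof. The trained network is unrestricted: its units need not be regular, and its outer weights may have either sign. For low-pass features, Lemma~\ref{lem:generic} lets $\cC$ contain all sign-changing units outside a set of arbitrarily small measure. The exponent $p$ depends on $\Gamma$ and $\cC$, and we do not compute it.

The certificate is built from a product of squares, as in \cite{NO}. For general features, differentiating a unit twice produces a bulk term in addition to the measure on its crease. We cancel this term separately in each slab between neighboring creases. The main point is that the corrections can be dominated by the product of squares, with a constant independent of the slab widths.

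When the bulk term is absent, the argument of \cite{NO} extends directly and gives an explicit cutoff.

\begin{theorem}[Width-$s$ INR, frequencies on an ellipsoid, $d\ge2$]\label{thm:ellipsoid}
Suppose $k^\top Mk=1$ for all $k\in\Gamma$, where $M$ is positive definite. Let $f=\sum_{i=1}^sa_i[\tau_i]_+$ with $a_i>0$ and $\tau_i$ regular. If $\Omega$ contains all sums of at most $2s$ elements of $\Gamma$, then for every $W\ge s$, $f$ is the unique function space minimizer of \eqref{P} with the weighting \eqref{eta}.
\end{theorem}

Here $K\ge2sK_0$ suffices. The case $\Gamma=\{\pm e_1,\pm e_2\}$ gives \cite[Theorem 2]{NO}.

\subsection{Limits of Exact Recovery}

\begin{theorem}[Width-$3$ obstructions]\label{thm:no}
Let $\Omega$ be any nonempty finite symmetric set.
\begin{enumerate}
\item[(a)] Let $\Gamma=\{\|k\|_\infty\le K_0\}$ with $K_0\ge1$, and let $\eta$ be any admissible function. There are a positive combination $f$ of at most three rectified regular units and a width $W\ge3$ such that $f$ is not the unique function space minimizer of \eqref{P}.
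\item[(b)] Let $\Gamma$ contain nonzero frequencies $k\ne\pm l$, and let $\eta(\sigma)=\|\sigma\|$ be standard weight decay. Every nonempty open set of regular units contains $\tau_1,\tau_2,\tau_3$ such that, for some $a_i>0$, the image $f=\sum_ia_i[\tau_i]_+$ is not a function space minimizer of \eqref{P} for any $W\ge|\Omega|+3$.
\end{enumerate}
\end{theorem}

By (a), the dependence on $\cC$ in Theorem~\ref{thm:main} cannot be removed, even if $\eta$ may depend on $\Omega$ as it does in \cite[Theorem 1]{NO}. Part (b) applies to the four features of \cite[Theorem 2]{NO}. Hence that theorem does not extend to standard weight decay with any cutoff depending only on $s$.

\section{Conclusions}
Weight decay in the $L^1$-norm of the pre-activations recovers shallow INRs with general Fourier features from polynomially many low-pass samples, with no separation between positive units. Some restriction on the individual units is unavoidable. We do not know whether the cutoff in Theorem~\ref{thm:main} can be made linear in $s$, or whether it is enough to separate units of opposite signs. As in \cite{NO}, the results describe global minimizers and do not address the convergence of training algorithms.

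\appendix
\section{Proofs of Lemmas}
\subsection{Proof of Lemma~\ref{lem:generic}}
Let $\tau_n\to\tau$ with $\tau$ regular. For large $n$, $Z(\tau_n)$ is a smooth small deformation of $Z(\tau)$. If $\tau_n$ is not regular, then by analyticity some unit $h_n\perp\tau_n$ vanishes on a component of $Z(\tau_n)$. A limit of such $h_n$ would be a unit orthogonal to $\tau$ vanishing on a component of $Z(\tau)$. This proves openness.

Put $z_j=e^{2\pi ix_j}$ and $p_\tau=(z_1\cdots z_d)^{K_0}\tau$. Suppose that $\tau$ changes sign, that $0$ is a regular value, and that $p_\tau$ is irreducible of degree $2K_0$ in each variable. If $h$ vanishes on an open piece of $Z(\tau)$, then $p_h$ vanishes on an open piece of the complex hypersurface $p_\tau=0$. So $p_\tau$ divides $p_h$, and comparing degrees shows that the quotient is constant. Thus $\tau$ is regular.

For low-pass features, $0$ is a regular value of almost every $\tau$ by Sard's theorem. The reducible polynomials lie in a proper algebraic subset of the complexified space, since $1+\sum_jz_j^{2K_0}$ is irreducible for $d\ge2$. This subset meets $V$ in a null set.

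The units in \cite[Theorem 2]{NO} are $r_1\cos(2\pi x_1-\alpha_1)+r_2\cos(2\pi x_2-\alpha_2)$ with $r_1,r_2>0$ and $r_1\ne r_2$. Their critical values $\pm r_1\pm r_2$ are nonzero, and they are irreducible by \cite[Lemma 8]{NO}. \qed

\subsection{Dual Certificates}
We use the following variant of \cite[Lemma 4]{NO}.

\begin{lemma}\label{lem:cert}
Let $f=\sum_{i=1}^sa_i[\tau_i]_+$ and $\Gamma\subseteq\Omega$. Suppose that:
\begin{enumerate}
\item[(i)] there is a real $\varphi\perp V$ with frequencies in $\Omega$ such that $\langle|\tau_i|,\varphi\rangle=\sgn(a_i)\eta(\tau_i)$ for all $i$, and $|\langle|\sigma|,\varphi\rangle|<\eta(\sigma)$ for all units $\sigma\notin\{\pm\tau_i\}$;
\item[(ii)] for each $j$ there is a real $\varphi_j\perp V$ with frequencies in $\Omega$ such that $\langle|\tau_i|,\varphi_j\rangle\ne0$ exactly when $\tau_i=\pm\tau_j$.
\end{enumerate}
Then $f$ is the unique function space minimizer of \eqref{P} with the weighting \eqref{eta}, for all $W\ge s$.
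\end{lemma}
\begin{proof}
Since $2[\sigma]_+=|\sigma|+\sigma$, every feasible $\theta$ satisfies
\[
\sum_l|b_l|\eta(\sigma_l)\ge\sum_lb_l\langle|\sigma_l|,\varphi\rangle=2\langle f,\varphi\rangle=\sum_i|a_i|\eta(\tau_i).
\]
Equality forces every active $\sigma_l$ to be a multiple of some $\tau_i$. Then $f_\theta-f=\sum c_j|\tau_j|+h$, with $h\in V$ and the sum over pairwise nonproportional $\tau_j$. Testing with $\varphi_j$ gives $c_j=0$, and then $\F h=0$ gives $h=0$.
\end{proof}

\section{Proof of Sampling Theorems}
\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}
We first build a smooth certificate, and then replace it by a trigonometric polynomial. The conditions of Lemma~\ref{lem:cert} involve only $|\tau_j|$ and $\nu_j=\sgn a_j$. We may therefore assume that the $\tau_j$ are pairwise nonproportional, and replace any $\tau_j$ by $-\tau_j$. We call the index $j$ positive or negative according to $\nu_j$.

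Constants $C,c>0$ depend only on $\Gamma$ and $\cC$. Both $X\lesssim X'$ and $X=\tO(X')$ mean $|X|\le(2s)^CX'$. We use three scales,
\[
\delta=\Delta(2s)^{-q_2},\qquad \eps=\delta(2s)^{-q_1},\qquad \delta'=\eps(2s)^{q_0},
\]
where the large constants $q_0,q_1,q_2$ are chosen in this order. Implicit constants never depend on $q_2$. Hence $\delta\lesssim\eps$, and a term $\tO(\delta)$ is negligible against any term $\gtrsim1$. The letter $E$ denotes a bound of the form $\delta^{-(2s)^C}$, which may change from line to line. All cutoffs are made from fixed Gevrey functions, meaning that their derivatives of order $n$ are bounded by $C^{n+1}n!^2$.

\subsubsection*{Step 1: An interpolation lemma}

\begin{lemma}\label{lem:hermite}
Let $Z=\{z_1<\dots<z_n\}$ and $P(t)=\prod_j(t-z_j)^2$. For a bounded function $b$ on $[z_1,z_n]$, put
\[
B(t)=\int[t-u]_+b(u)\,du,\qquad N(b)=\int\frac{|b(u)|\dist(u,Z)}{P(u)}\,du .
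\]
Let $H$ be the polynomial of degree less than $2n$ that matches $B$ and $B'$ on $Z$. If $N(b)<\infty$, then $|H-B|\le N(b)P$ on $\R$, and
\[
\frac{H''}{P}=\sum_{j\le n}\frac{\alpha_j}{(t-z_j)^2}+\sum_{j<n}\frac{\beta_j}{(t-z_j)(t-z_{j+1})},\qquad |\alpha_j|,|\beta_j|\le Cn^2N(b).
\]
\end{lemma}
\begin{proof}
By linearity it suffices to treat $B=[t-u]_+$ with $u\notin Z$ and $N=\dist(u,Z)/P(u)$. The residue theorem in the half-plane $\operatorname{Re}\zeta>u$ gives, for real $t\ne u$,
\[
H-B=PI,\qquad I(t)=\frac1{2\pi i}\int_{u-i\infty}^{u+i\infty}\frac{(\zeta-u)\,d\zeta}{P(\zeta)(\zeta-t)} .
\]
Since $|P(u+i\xi)|\ge P(u)(1+\xi^2/\dist(u,Z)^2)$, we get $|I(t)|\le N$ and $|I'(t)|\le N/|t-u|$. This proves the first claim.

Near $z_l$ we have $H''=(PI)''$. So $\alpha_l=2I(z_l)$, and the residue of $H''/P$ at $z_l$ is
\[
r_l=6I'(z_l)+8I(z_l)\sum_{k\ne l}(z_l-z_k)^{-1}.
\]
The residues sum to zero because $\deg H''\le2n-2$. Hence the expansion holds with
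\[
\beta_j=(z_j-z_{j+1})\sum_{l\le j}r_l=(z_{j+1}-z_j)\sum_{l>j}r_l .
\]
If $u\ge(z_j+z_{j+1})/2$, use the first sum. Then $|I'|\le2N/(z_{j+1}-z_j)$ on $(-\infty,z_j]$. The terms with $k,l\le j$ pair into difference quotients of $I$, and the terms with $l\le j<k$ have $|z_l-z_k|\ge z_{j+1}-z_j$. Thus $|\beta_j|\le Cn^2N$. Otherwise use the second sum in the same way.
\end{proof}

\subsubsection*{Step 2: Ordering the creases}
By compactness and the nonvanishing of the gradients on the zero sets,
\begin{equation}\label{tube}
|\{x:|\tau(x)|\le u\}|\le Cu\qquad(\tau\in\cC,\ u>0).
\end{equation}
Near any point of $Z(\tau)$ use coordinates $(t,y)$, where $t=\tau(x)$ and $y\in\R^{d-1}$ is the projection to the tangent plane. These charts have uniform size and extend holomorphically with uniform bounds. A unit $\sigma$ within distance $c$ of $\tau$ is regular and has $\partial_t\sigma=1+O(\|\sigma-\tau\|)$. Its zero set in the chart is a graph $t=z_\sigma(y)$. For two such units, $z_\sigma-z_{\sigma'}$ is holomorphic and $O(\|\sigma-\sigma'\|)$ on a fixed complex ball.

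Consider the functions $y\mapsto h(z_\sigma(y),y)$, where $h\perp\sigma$ is a unit. Over all these charts they form a compact family of analytic functions, none identically zero. So there is an $m$ such that each has, at each point of a fixed ball $Y^*$, a derivative of order at most $m$ of size at least $c$. Van der Corput's sublevel estimate states that $|F^{(m)}|\ge1$ on an interval implies $|\{|F|\le u\}|\le C_mu^{1/m}$. Applying it locally along lines gives, for every unit $\sigma'\ne\pm\sigma$,
\begin{equation}\label{sub}
|\{y\in Y^*:|\sigma'(z_\sigma(y),y)|\le u\dist(\sigma',\sigma)\}|\le Cu^{1/m}.
\end{equation}

Join $j$ and $l$ if $\dist(\tau_j,\tau_l)<\delta$, and call the connected components \emph{groups}. Each negative index is a group by itself. Fix a group $\cG$ and one of its units $\tau$. Choose signs so that $\|\tau_j-\tau\|\le s\delta$ for $j\in\cG$. Work in one chart of $\tau$, and write $z_j=z_{\tau_j}$.

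Apply \eqref{sub} and a union bound over at most $s^2$ pairs. This gives a point $y_0$ in the inner half of $Y^*$ at which
\begin{equation}\label{apart}
|\tau_l(z_j(y),y)|\gtrsim\dist(\tau_l,\tau_j)\qquad(j\in\cG,\ l\ne j).
\end{equation}
The left side is $C\dist(\tau_l,\tau_j)$-Lipschitz in $y$, and so is $z_l-z_j$ for $l\in\cG$. Hence there is $r\gtrsim1$, $r\le1/2$, such that on the complex ball $|y-y_0|<2r$ we have \eqref{apart} and
\begin{equation}\label{ratio}
\left|\frac{z_l(y)-z_j(y)}{z_l(y_0)-z_j(y_0)}-1\right|\le\frac1{4s}\qquad(j\ne l\text{ in }\cG).
\end{equation}

Let $Y\subset Y^*$ be the real ball of radius $r$ about $y_0$. Let $\chi\lesssim1$ be the probability density on $Y$ proportional to $\exp(-1/(1-|y-y_0|^2/r^2))$, and write $\chi(\cdot)$ also for its measure. The density is log-concave and $\operatorname{diam}Y\le1$. The isoperimetric inequality of Lov\'asz and Simonovits \cite{LS} therefore gives, for disjoint measurable $Y',Y''\subset Y$,
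\begin{equation}\label{iso}
\chi\big(Y\setminus(Y'\cup Y'')\big)\ge\dist(Y',Y'')\min\{\chi(Y'),\chi(Y'')\}.
\end{equation}

By \eqref{ratio}, the graphs $z_j$ do not cross over $Y$. List them in increasing order, and cut the list at each gap that exceeds $10\eps$ at $y_0$. Call the pieces \emph{runs}. When working with a run $R$, we label its members $1,\dots,n$ in increasing order. Its \emph{box} is
\[
B_R=\{(t,y):y\in Y,\ z_1-2\eps\le t\le z_n+2\eps\},
\]
and its \emph{core} is defined in the same way with $\eps$ in place of $2\eps$. Consecutive runs are at least $7\eps$ apart. Every point of $B_R$ is within $7\eps$ of a graph of $R$. By \eqref{apart}, if $q_1-q_0$ is large enough, then
\begin{equation}\label{avoid}
\begin{gathered}
|\tau_l|\ge\eps\text{ on }B_R\text{ for }l\notin R,\\
\text{no unit within }\delta'\text{ of }\tau_l\text{ vanishes on }B_R\text{ for }l\notin\cG .
\end{gathered}
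\end{equation}
Functions constructed in a chart are densities with respect to $dt\,dy$. We regard them as functions on $\T^d$ by multiplying by the Jacobian.

\subsubsection*{Step 3: Prescribing moments between creases}
Let $\tau^\perp$ be the orthogonal complement of $\tau$ in $V$, and write $\bar v(y)=v(0,y)$.

\begin{lemma}\label{lem:moment}
Let $\mu(t,y)$ be a probability density, Lipschitz in $t$ and supported where $|t|\lesssim\delta$. Suppose its $y$-marginal $\bar\mu$ lies between $c\chi$ and $C\chi$. For each linear functional $\Lambda$ on $V$ there is a unique $(\lambda,v)\in\R\times\tau^\perp$ with
\[
\iint h\,(\lambda\partial_t\mu+\bar v\mu)=\Lambda(h)\quad(h\in V),
\]
and $|\lambda|+\|v\|\lesssim\|\Lambda\|$. Up to $\tO(\delta\|\Lambda\|)$, the solution depends on $\mu$ only through $\bar\mu$, and $\lambda=-\Lambda(\tau)$.
\end{lemma}
\begin{proof}
Integrating by parts, the left side is
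\[
\int\big(\bar v\bar h-\lambda\,\partial_th(0,y)\big)\bar\mu\,dy+\tO\big(\delta(|\lambda|+\|v\|)\|h\|\big).
\]
The integral equals $-\lambda$ for $h=\tau$. On $\tau^\perp$ we have $\int\bar v^2\bar\mu\gtrsim\|v\|^2$ by \eqref{sub}. So the leading operator is block triangular with inverse of norm $\lesssim1$, and a Neumann series finishes the proof.
\end{proof}

For a run $R$ and $1\le i<n$, define
\[
P=\prod_{j\in R}(t-z_j(y))^2,\qquad S_i=\{y\in Y,\ z_i<t<z_{i+1}\},
\]
\[
g_i=(z_{i+1}-z_i)(y_0),\qquad M_i=\iint_{S_i}\chi P .
\]
Parametrize the slab $S_i$ by $t=(1-u)z_i+uz_{i+1}$. Let $P_i(u)$ be the value of $P$ at $y_0$ in this parametrization. Each $t-z_j$ is a convex combination of two differences of the same sign, so \eqref{ratio} gives
\begin{equation}\label{compare}
\tfrac12P_i(u)\le P\le2P_i(u)\quad\text{on }S_i .
\end{equation}
We measure functionals on $V$ by
\[
|\Lambda|_i=\big(g_i|\Lambda(\tau_i)|+g_i^2\|\Lambda\|\big)/M_i .
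\]
Call $Q$ \emph{tame} if
\[
Q=\chi(y)\sum_{j,l\in R}c_{jl}(y)\frac{P}{(t-z_j)(t-z_l)},
\]
where the $c_{jl}$ are real and $\tO(1)$ on $Y$, and are holomorphic and bounded by $E$ for $|y-y_0|<2r$. A tame $Q$ is a polynomial in $t$, and $|Q|\lesssim\chi$ for $|t|\lesssim\delta$.

For $\xi=(\lambda_i,v_i)_{i<n}$ with $v_i\in\tau^\perp$, put
\[
b_\xi=\chi\sum_i(\lambda_i\partial_tP+\bar v_iP)1_{S_i},\qquad |\xi|=\max_i(|\lambda_i|+\|v_i\|).
\]

\begin{lemma}\label{lem:slab}
\begin{enumerate}
\item[(a)] Given functionals with $|\Lambda_i|_i\le1$, there is a tame $Q$, depending linearly on them, with $\iint_{S_i}hQ=\Lambda_i(h)$ for all $i<n$ and $h\in V$.
\item[(b)] There is a tame $Q_R$ with $\iint_{S_i}hQ_R=0$ for all $i<n$ and $h\in V$, of the form $Q_R=\partial_t^2G+b_\xi$. Here $|\xi|\lesssim1$, $G$ is $C^{1,1}$ in $t$, and $\frac12\chi P\le G\le2\chi P$.
\end{enumerate}
\end{lemma}
\begin{proof}
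If $n=1$, take $Q=0$ and $G=\chi P$. Otherwise let
\[
|\xi|_*=\max_i(g_i|\lambda_i|+g_i^2\|v_i\|)\lesssim\delta|\xi| .
\]
For each $y$, apply Lemma~\ref{lem:hermite} to $b_\xi$, and set $Q_\xi=\partial_t^2H$ and $G_\xi=H-B$. Since $|\partial_tP|\le2nP/\dist(t,Z)$, we have $N(b_\xi)\lesssim|\xi|_*\chi$. Therefore
\[
Q_\xi=b_\xi+\partial_t^2G_\xi,\qquad |G_\xi|\lesssim|\xi|_*\chi P .
\]

We claim that $Q_\xi$ is tame when $|\xi|_*\lesssim1$. Only the complex bound needs proof. It suffices to consider the coefficients $\alpha_j,\beta_j$ for the functions $P/(z_{i+1}-z_i)^2$ and $P'/(z_{i+1}-z_i)$ restricted to $(z_i,z_{i+1})$. By the Hermite interpolation formula, they are rational functions of the $n-1$ gaps, homogeneous of degree zero. Their denominator is a fixed power of $\prod_{j<l}(z_l-z_j)$. By Lemma~\ref{lem:hermite}, they are bounded by $Cn^3$ for all positive gaps.

Divide each gap, and the denominator, by its value at $y_0$. Each factor of the denominator becomes a convex combination of the normalized gaps. Its modulus thus lies in $[\frac12,\frac32]$ on the polydisc of radius $\frac12$ about $(1,\dots,1)$. The numerator has degree at most $Cn^2$ and is at most $e^{Cn^2}$ on the real part of this polydisc. A polynomial of degree $D$ bounded by $1$ on $[-1,1]$ is bounded by $3^D$ on the unit disc. Applying this in each variable bounds the numerator by $e^{Cn^3}$ on the polydisc. The claim now follows from \eqref{ratio}.

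Both $G_\xi$ and $\partial_tG_\xi$ vanish on the graphs. With $\mu_i=\chi P1_{S_i}/M_i$, integration by parts gives
\begin{equation}\label{system}
M_i^{-1}\iint_{S_i}hQ_\xi=\iint h(\lambda_i\partial_t\mu_i+\bar v_i\mu_i)+\tO(|\xi|_*\|h\|).
\end{equation}
By \eqref{compare}, Lemma~\ref{lem:moment} applies to $\mu_i$. Since $|\xi|_*\lesssim\delta|\xi|$, the system is invertible. Any slab moments of norm $\tO(M_i)$ are therefore attained with $|\xi|\lesssim1$.

For (b), note that $\iint_{S_i}h\chi\partial_t^2P=\iint_{S_i}\chi P\partial_t^2h=O(M_i\|h\|)$. Cancel these moments by $Q_\xi$, and take $G=\chi P+G_\xi$.

For (a), first solve \eqref{system} without its last term. Lemma~\ref{lem:moment} gives $\|v_i\|\lesssim g_i^{-2}$. On $S_i$ we have $|\tau_i|\le Cg_i$ and $\partial_t\tau_i\ge\frac12$, so testing with $h=\tau_i$ gives
\[
|\lambda_i|\le Cg_i\|v_i\|+2|\Lambda_i(\tau_i)|/M_i\lesssim g_i^{-1}.
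\]
Thus $|\xi|_*\lesssim1$. The remaining moment errors are $\tO(M_i)$, and we remove them by the preceding solution of the full system.
\end{proof}

For a unit $\sigma$, put $F_k=|\sigma|-\sgn(\tau_k)\sigma$. This equals $2|\sigma|$ where $\sigma$ and $\tau_k$ have opposite signs, and is zero almost everywhere else.

\begin{lemma}\label{lem:local}
If $\|\sigma-\tau\|\lesssim\delta$ and $k\in R$, then $\iint F_kQ_R\ge E^{-1}\prod_{j\in R}\dist(\sigma,\tau_j)^2$.
\end{lemma}
\begin{proof}
Write $z=z_\sigma$. Let $U_i^-$ and $U_i^+$ be the integrals of $\chi P$ over the parts of $S_i$ below and above the graph of $z$. Let
\[
N_i=\int_{\{y:\,z_i<z<z_{i+1}\}}\chi(y)P(z(y),y)\,dy .
\]
Since $Q_R$ annihilates $V$ on $S_i$, we may replace $F_k$ there by either of $2[\pm\sigma]_+$. Integrate $Q_R=\partial_t^2G+b_\xi$ by parts in $t$. The only boundary term is $G\,\partial_t\sigma\ge\chi P/4$ on the graph of $z$, and all other integrands are $\tO(\chi P)$. Hence
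\begin{equation}\label{slabineq}
\iint_{S_i}F_kQ_R\ge\tfrac12N_i-\tO(\min_\pm U_i^\pm).
\end{equation}

We show that $\min_\pm U_i^\pm\lesssim\delta N_i$. The polynomial $P_i$ is log-concave on $(0,1)$ and vanishes at both endpoints. Let its maximum be $P_*=P_i(u_*)$. Markov's inequality $|P_i'|\le8n^2P_*$ gives $P_i\ge P_*/2$ on the interval $|u-u_*|\le1/(16n^2)$. Split $Y$ into $Y^-,Y^0,Y^+$ according as the $u$-coordinate of $z(y)$ lies below, in, or above this interval. By \eqref{compare}, $P_*\chi(Y^0)\le4N_i$.

The function $z-(1-u_*)z_i-u_*z_{i+1}$ is $\tO(\delta)$-Lipschitz. It is at most $-cg_i/n^2$ on $Y^-$ and at least $cg_i/n^2$ on $Y^+$. So \eqref{iso} gives
\[
\min_\pm\chi(Y^\pm)\lesssim(\delta/g_i)\chi(Y^0).
\]
Suppose $Y^+$ attains the minimum; the other case is symmetric. Since $P_i$ increases up to $u_*$, the fibers over $Y^-$ contribute at most $Cg_iN_i$ to $U_i^-$. The other fibers contribute at most $Cg_iP_*\chi(Y^0\cup Y^+)\lesssim\delta N_i$. As $g_i\le10\eps$, this proves the bound. Thus the integral in \eqref{slabineq} is at least $N_i/4$.

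Above $z_n$ and below $z_1$ we have $b_\xi=0$, and $P$ increases away from the run. On each fiber, the bulk term in the same integration by parts is therefore $\tO(\delta)$ times the boundary term. Summing over all the regions,
\[
\iint F_kQ_R\ge\tfrac14\int\chi\prod_{j\in R}(z-z_j)^2\,dy .
\]
By \eqref{sub} and a union bound, there is a set of $\chi$-measure at least $\frac12$ on which $|z-z_j|\gtrsim\dist(\sigma,\tau_j)$ for all $j\in R$.
\end{proof}

\subsubsection*{Step 4: A smooth certificate}
Take a cutoff $0\le\vartheta\le1$ that vanishes on $[-1,1]$ and equals $1$ outside $[-2,2]$. Put
\[
\Theta_0=\prod_{j\text{ positive}}\vartheta\big(\tau_j/(C_1s\delta)\big).
\]
For a large constant $C_1$, $\Theta_0$ vanishes wherever two units of one group have different signs. By \eqref{tube}, $\int(1-\Theta_0)\lesssim\delta$. So there is $h_0\in V$ with $\|h_0\|\lesssim\delta$ such that $\Theta=\Theta_0(1+h_0)$ satisfies $1-\Theta\perp V$. We have $0\le\Theta\le2$ and $\|1-\Theta\|_{L^1}\lesssim\delta$.

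For a group $\cG$ of sign $\nu$, define
\[
\Theta_\cG=1-\nu(1-\Theta)\ge0,\qquad A(h)=\int\sgn(\tau_j)\,h\,\Theta_\cG .
\]
The functional $A$ is the same for all $j\in\cG$. Also $\lambda_*:=A(\tau)/2=\eta(\tau)/2+\tO(\delta)$ lies in $[c,C]$.

Let $R\subseteq\cG$ be a run. Take a Gevrey probability density $\omega$ supported in $[\frac12,1]$, and put
\[
\mu_+=\chi\,\eps^{-1}\omega\big((t-z_n)/\eps\big),\qquad \mu_-=\chi\,\eps^{-1}\omega\big((z_1-t)/\eps\big).
\]
Let $\kappa_R$ be a product of cutoffs in $(t-z_n)/\eps$ and $(z_1-t)/\eps$ that, over $Y$, equals $1$ on the core and vanishes outside the box. Define
\begin{equation}\label{psiR}
\psi_R=\kappa_RQ_R+\sum_\pm(\lambda_\pm\partial_t\mu_\pm+\bar v_\pm\mu_\pm).
\end{equation}
We choose the coefficients by Lemma~\ref{lem:moment} so that, for $h\in V$,
\[
\iint_{t>z_n}h\psi_R=-\tfrac12A(h),\qquad \iint_{t<z_1}h\psi_R=\tfrac12A(h).
\]
Then $\psi_R\perp V$. Moreover $\int\sgn(\tau_j)h\psi_R$ equals $-A(h)$ for $j\in R$, and equals $0$ for $j\notin R$ by \eqref{avoid}. Sum over the runs of all groups, with their signs $\nu_R$, and set
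\[
\varphi=1-\Theta-\sum_R\nu_R\psi_R .
\]
It follows that
\begin{equation}\label{first}
\varphi\perp V,\qquad \int\sgn(\tau_j)\,h\,(1-\nu_j\varphi)=0\quad\text{for all }j\text{ and }h\in V .
\end{equation}
Taking $h=\tau_j$ gives $\langle|\tau_j|,\varphi\rangle=\nu_j\eta(\tau_j)$.

\begin{lemma}\label{lem:smooth}
Let $\sigma$ be a unit, and put $d_j=\dist(\sigma,\tau_j)$.
\begin{enumerate}
\item[(a)] If $d_j\ge\delta'$ for all $j$, then $|\langle|\sigma|,\varphi\rangle|\le\eta(\sigma)/2$.
\item[(b)] If $d_j<\delta'$ for some $j$ in a group $\cG$ of sign $\nu$, then for some run $R\subseteq\cG$,
\[
-\eta(\sigma)/2\le\nu\langle|\sigma|,\varphi\rangle\le\eta(\sigma)-E^{-1}\prod_{l\in R}d_l^2 .
\]
\end{enumerate}
\end{lemma}
\begin{proof}
The outer moments of $\kappa_RQ_R$ are $\tO(\delta)$, and both $\mu_\pm$ have marginal $\chi$. By Lemma~\ref{lem:moment},
\begin{equation}\label{lam}
\lambda_\pm=\pm\lambda_*+\tO(\delta),\qquad \|v_\pm\|\lesssim1,\qquad \|v_++v_-\|\lesssim\delta .
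\end{equation}
For a group, let $\psi_\cG=\sum_{R\subseteq\cG}\psi_R$ and $\rho=\sum_{R\subseteq\cG}\int_{-\infty}^t(\mu_--\mu_+)$. The function $\rho$ is supported in the cores. These are disjoint, so $0\le\rho\le\chi$. Since $|\sigma|$ is $C$-Lipschitz, \eqref{lam} gives
\begin{equation}\label{radon}
-\langle|\sigma|,\psi_\cG\rangle=\lambda_*\iint\rho\,\partial_t^2|\sigma|+\tO(\delta).
\end{equation}
On each fiber, $\partial_t^2|\sigma|$ is a function bounded by $C$ plus a positive measure on the zeros of $\sigma$. This measure has mass at most $C$, because $|\partial_t|\sigma||\le C$.

(a) If $\sigma$ vanishes in a core over $y$, then $|\sigma(z_j(y),y)|\le C\eps$ for some $j\in\cG$. By \eqref{sub}, such $y$ have $\chi$-measure $\lesssim(\eps/\delta')^{1/m}$, with an implicit constant independent of $q_0,q_1,q_2$. Sum \eqref{radon} over the groups, and choose $q_0$ so that these fibers contribute at most a quarter of the minimum of $\eta$ on the unit sphere. The remaining terms, including $\langle|\sigma|,1-\Theta\rangle$, are $\tO(\delta)$.

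(b) We may assume $\|\sigma-\tau_j\|<\delta'$. The other groups contribute nothing, by \eqref{avoid} and $\psi_R\perp V$. So \eqref{radon} gives $\nu\langle|\sigma|,\varphi\rangle\ge-\tO(\delta)$, which proves the lower bound. By \eqref{first}, for every $k\in\cG$,
\begin{equation}\label{gap}
\eta(\sigma)-\nu\langle|\sigma|,\varphi\rangle=\int F_k(\Theta_\cG+\psi_\cG)\ge\iint F_k\psi_\cG .
\end{equation}

Let $z=z_\sigma$. Let $Y_R$ be the set of $y$ for which $(z(y),y)$ lies in the core of $R$, and let $Y_0$ be the complement in $Y$ of all these sets. The functions $z-z_l$ are $\tO(\delta)$-Lipschitz and the cores are at least $5\eps$ apart. So distinct sets $Y_R$ are at distance $\gtrsim1$. Choose $R$ with $\chi(Y_R)$ largest, and choose $k\in R$. Applying \eqref{iso} to $Y_R$ and the union of the other $Y_{R'}$ gives
\begin{equation}\label{iso2}
\chi(Y\setminus Y_R)\lesssim\chi(Y_0).
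\end{equation}

Fix $y$ with $z\ge z_k$; the other case is symmetric. Then $F_k=-2\sigma$ on $(z_k,z)$, where $\sigma=\tO(\delta)$ and $\partial_t\sigma=1+\tO(\delta)$. For each bump $\mu_\pm$ of each run in $\cG$,
\[
\int F_k(\lambda_\pm\partial_t\mu_\pm+\bar v_\pm\mu_\pm)\,dt=\big(\pm2\lambda_*+\tO(\delta)\big)\int_{z_k}^z\mu_\pm\,dt .
\]
If $y\in Y_R$, only the upper bump of $R$ can be met. Its contribution is nonnegative, so $\int F_k\psi_\cG\,dt\ge\int F_kQ_R\,dt$. For other $y$, the bumps contribute $2\lambda_*(\chi-\rho(z,y))+\tO(\delta\chi)$, and the integral of $F_k$ against any tame term is $\tO(\delta\chi)$. Since $\rho\le\chi$, and $\rho(z,y)=0$ on $Y_0$,
\[
\iint F_k\psi_\cG\ge\iint F_kQ_R+2\lambda_*\chi(Y_0)-\tO\big(\delta\,\chi(Y\setminus Y_R)\big).
\]
Now \eqref{gap}, \eqref{iso2} and Lemma~\ref{lem:local} prove the upper bound.
\end{proof}

\subsubsection*{Step 5: Band-limiting the certificate}
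Inside a cluster the margin in Lemma~\ref{lem:smooth}(b) is arbitrarily small, so we cannot simply truncate $\varphi$. We factor out its vanishing first. Let $\Pi=\prod_{j\text{ positive}}\tau_j^2$. Let $\mathcal P$ consist of the trigonometric polynomials $\Pi$ and $\Pi/(\tau_j\tau_l)$, for positive $j,l$, possibly equal. For an array $u=(u_\pi)_{\pi\in\mathcal P}$ of real functions, put $\psi[u]=\sum_\pi u_\pi\pi$.

\emph{Factorization.} We claim that $1-\varphi=\psi[u]$ with
\begin{equation}\label{gevrey}
\|u\|_L:=\max_\pi\sup_\beta\frac{\|\partial^\beta u_\pi\|_\infty}{L^{|\beta|}|\beta|!^2}\le E,\qquad\text{for some }1\le L\lesssim1/\delta .
\end{equation}
Every positive unit has modulus at least $c\eps$ on the supports of $\Theta$, of the bumps, and of $\psi_R$ for negative $R$. We divide these terms by $\Pi$. For a positive run, use the definition of tameness. Each $(t-z_j)/\tau_j$ is holomorphic and bounded by $C$ in a fixed neighborhood, and the positive units outside $R$ can be divided out by \eqref{avoid}.

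Thus each $u_\pi$ is a sum of $\tO(1)$ terms. Each term is a product of $O(s)$ Gevrey cutoffs at scales $\gtrsim\delta$ and a function that is holomorphic and bounded by $E$ within distance $\gtrsim\delta$ of the support. Cauchy's estimates, the Leibniz rule and the stability of Gevrey bounds under analytic changes of variables give \eqref{gevrey}.

\emph{Moments.} Let $Ju$ be the following collection of functionals of $h\in V$:
\[
\int h\psi[u],\qquad \int\sgn(\tau_1)\,h\psi[u],\qquad \tfrac12\int(\sgn\tau_i-\sgn\tau_{i+1})\,h\psi[u].
\]
The second type occurs once for each run, and the third once for each slab of each run. Prescribing $Ju$ is the same as prescribing $\int h\psi[u]$ and all the $\int\sgn(\tau_j)h\psi[u]$. Measure the first two types by $\|\cdot\|$ and the third by $|\cdot|_i$, and let $|Ju|$ be the maximum. We claim that
\begin{equation}\label{Jbound}
|Ju|\le E\|u\|_\infty .
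\end{equation}
Only the third type needs proof. Put $D_l=g_i+|z_l(y_0)-z_i(y_0)|$ for $l\in R$. Consider the subset of $\T^d$ where $\tau_i$ and $\tau_{i+1}$ have different signs. By \eqref{tube} and \eqref{apart}, it has measure $\lesssim g_i$, and on it $|\tau_i|\lesssim g_i$ and $|\tau_l|\lesssim D_l$. Every $\pi\in\mathcal P$ is therefore bounded there by $Eg_i^{-2}\prod_lD_l^2$. On the other hand, the middle third of $S_i$ gives $M_i\ge E^{-1}g_i\prod_lD_l^2$. This proves \eqref{Jbound}.

Next, $J$ has a linear right inverse $\mathcal B$ with $\|\mathcal B\Lambda\|_L\le E|\Lambda|$. To see this, let $|\Lambda|\le1$. Match the first functional by a function $\Theta_0h_1$ with $h_1\in V$, whose slab moments vanish. Then, for each run, use a function of the form \eqref{psiR} with $Q$ from Lemma~\ref{lem:slab}(a) in place of $Q_R$. Choose its two bumps so that it is orthogonal to $V$ and the second functional of this run takes its required value. Their coefficients are $\tO(1)$, since $\|\Lambda_i\|\le M_i/g_i^2\le C$. By \eqref{avoid}, this function does not affect the other runs. The factorization argument above bounds the resulting array.

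\emph{Truncation.} Let $T_N$ be Fourier truncation to $\|k\|_\infty\le N$. Integration by parts, with the number of derivatives optimized, gives $|\hat u_\pi[k]|\le Ce^{-c\sqrt{\|k\|_\infty/L}}\|u\|_L$. Hence, for every array,
\[
\|u-T_Nu\|_\infty\le Ee^{-c\sqrt{N/L}}\|u\|_L .
\]
Take $N=\lceil(2s)^{C_2}\delta^{-1}\log^2(1/\delta)\rceil$. For large $C_2$, the factor $e^{-c\sqrt{N/L}}$ is smaller than any prescribed $E^{-1}$. Then $JT_N\mathcal B$ is within $\frac12$ of the identity. For the array $u$ in \eqref{gevrey}, define
\[
u'=T_Nu+T_N\mathcal B(JT_N\mathcal B)^{-1}J(u-T_Nu),\qquad \varphi'=1-\psi[u'].
\]
The function $\varphi'$ is a real trigonometric polynomial of degree at most $N+2sK_0$. The error $w=u'-u$ satisfies $Jw=0$ and $\|w\|_\infty\le Ee^{-c\sqrt{N/L}}$. In particular, $\varphi'$ satisfies \eqref{first}.

Let $\sigma$ be any unit. Fix $j$, and choose the sign of $\sigma$ so that $\|\sigma-\tau_j\|=d_j$. Since $Jw=0$, we have $\langle|\sigma|,\psi[w]\rangle=\int F_j\psi[w]$. On the support of $F_j$ we have $|\sigma|,|\tau_j|\le Cd_j$, and this set has measure at most $Cd_j$. So the error is at most $E\|w\|_\infty d_j^2$ for every $j$.

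If $j$ is the positive index with $d_j$ smallest, then $|\tau_l|\le Cd_l$ on this set for every positive $l$. For $d_j>0$, each $\pi\in\mathcal P$ is then bounded there by $C^sd_j^{-2}\prod_{l\text{ positive}}d_l^2$. Altogether,
\[
|\langle|\sigma|,\varphi'-\varphi\rangle|\le E\|w\|_\infty\min\Big\{\min_jd_j^2,\ \prod_{l\text{ positive}}d_l^2\Big\}.
\]
All $d_l$ are at most $\sqrt2$, and negative runs are singletons. For large $C_2$, the error is thus at most half of each margin in Lemma~\ref{lem:smooth}. Hence $\varphi'$ satisfies Lemma~\ref{lem:cert}(i).

Finally, $JT_N\mathcal B$ is onto. So for each $j$ there is a polynomial $\varphi_j\perp V$ of degree at most $N+2sK_0$ such that $\int\sgn(\tau_i)h\varphi_j$ equals $\langle h,\tau_j\rangle$ for $i=j$ and $0$ otherwise. This gives Lemma~\ref{lem:cert}(ii). Since $N+2sK_0\le(2s)^p\Delta^{-1}\log^2(e/\Delta)$ for a suitable $p$, Theorem~\ref{thm:main} follows. \qed

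\subsection{Proof of Theorem~\ref{thm:ellipsoid}}
We adapt the proof of \cite[Theorem 2]{NO}. The operator $\mathcal L=\nabla\cdot M\nabla+4\pi^2$ annihilates $V$. For smooth convex $F$,
\[
\mathcal LF(\sigma)=F''(\sigma)\,\nabla\sigma^\top M\nabla\sigma+4\pi^2\big(F(\sigma)-\sigma F'(\sigma)\big).
\]
Let $F$ run through mollifications of $[\cdot]_+$. For $\sigma\ne0$, we find that $m_\sigma=\mathcal L[\sigma]_+$ is a positive measure on $Z(\sigma)$, of mass $4\pi^2\int[\sigma]_+>0$. Since $[\sigma]_+$ is Lipschitz, balls of radius $r$ have $m_\sigma$-measure $O(r^{d-1})$. If $\sigma$ is not a multiple of $\tau_i$, regularity shows that $Z(\sigma)\cap Z(\tau_i)$ has zero $(d-1)$-dimensional measure. In that case $m_\sigma(Z(\tau_i))=0$.

As $\eta(\sigma)=2\int[\sigma]_+$, every feasible network costs at least $2\int f$. Equality holds exactly when its active outer weights are positive, as they are for $f$. Let $\Pi$ be the product of the distinct $\tau_i^2$. For an optimal network,
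\[
\sum_lb_l\int\Pi\,dm_{\sigma_l}=\langle f,\mathcal L\Pi\rangle=0 .
\]
So every active $\sigma_l$ is a multiple of some $\tau_i$. The functions $\varphi_j=\mathcal L(\Pi/\tau_j^2)$ satisfy Lemma~\ref{lem:cert}(ii), and the last part of the proof of that lemma gives $f_\theta=f$. \qed

\subsection{Proof of Theorem~\ref{thm:no}}
Write $\mathcal A(\sigma)=\F[\sigma]_+$. Let $N(\cdot)$ be the infimum of the cost over finite networks with given data. It is a seminorm on the finite-dimensional span of $\mathcal A(V)$, and so is Lipschitz.

Suppose $f=\sum_i[\tau_i]_+$, with $\tau_i$ regular, pairwise nonproportional, and not necessarily normalized. Consider any finite representation of $f$. There is a point of $Z(\tau_i)$ at which, in both representations, only multiples of $\tau_i$ vanish. Comparing the jumps of the gradient there shows that the terms $\sigma_l=c_l\tau_i$ satisfy $\sum b_l|c_l|=1$. Hence
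\begin{equation}\label{kink}
\text{every representation of $f$ costs at least }\sum_i\min\{\eta(\tau_i),\eta(-\tau_i)\}.
\end{equation}

\emph{Part (b).} Choose $\tau$ in the open set with $|\hat\tau[k]|$ and $|\hat\tau[l]|$ nonzero and distinct. For small $h>0$, put
\[
f_k=\sum_{j=0}^2\Big[\tau+h\sqrt2\cos(2\pi k^\top x-2\pi j/3)\Big]_+ ,
\]
and define $f_l$ likewise. The map $\mathcal A$ is smooth near $\tau$. Its second derivative in a direction $v$ consists of the Fourier coefficients of the measure with density $v^2/|\nabla\tau|$ on $Z(\tau)$. The three cosines sum to $0$ and their squares sum to $3/2$. Therefore $\F f_k-\F f_l=O(h^3)$.

By \eqref{kink} and a Taylor expansion, the least cost of a representation of $f_k$ is
\[
3+\tfrac32h^2(1-|\hat\tau[k]|^2)+O(h^3).
\]
So the costs of $f_k$ and $f_l$ differ by a quantity of order $h^2$. Fix a basis of the data space consisting of at most $|\Omega|$ vectors $\mathcal A(\sigma)$. With these units we can correct the cheaper network, at cost $O(h^3)$, so that it has the data of the more expensive one. The latter is then not a minimizer.

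\emph{Part (a).} Suppose that every such $f$ is the unique minimizer for every $W\ge3$. Put $\zeta(\sigma)=N(\mathcal A\sigma)$ and
\[
\mathcal D=\{\sigma\in V:\min\sigma<0,\ \zeta(\sigma)<\eta(-\sigma)\}.
\]
By admissibility, this open cone contains every nonzero $\sigma\le0$. By compactness it contains every $\sigma$ with $\max\sigma<c_0\|\sigma\|$, for some $c_0>0$.

For regular $\tau\in\mathcal D$, our assumption and \eqref{kink} give $\min_\pm\eta(\pm\tau)\le\zeta(\tau)<\eta(-\tau)$. So this minimum is $\eta(\tau)=\zeta(\tau)$. Apply \eqref{kink} again with up to three units, and then use Lemma~\ref{lem:generic} and continuity. We get
\begin{equation}\label{add}
N\Big(\sum_{i=1}^n\mathcal A\sigma_i\Big)=\sum_{i=1}^n\zeta(\sigma_i)\qquad(n\le3,\ \sigma_i\in\mathcal D),
\end{equation}
and $\zeta=\eta$ on the sign-changing elements of $\mathcal D$.

We next derive a wave equation for $\zeta$. Fix a coordinate $x_k$ and let $c_\alpha=\cos(2\pi x_k-\alpha)$. Write $\partial_v$ for the derivative in the direction $v\in V$, and $\mathbf 1$ for the constant function. For a function $F$ on $V$, define
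\[
D_hF(\sigma)=\tfrac13\sum_{j=0}^2F(\sigma+hc_{2\pi j/3})-\tfrac12\sum_\pm F(\sigma\pm h/\sqrt2).
\]
As $h\to0$, $4h^{-2}D_hF$ tends to $\Box F=(\partial_{c_0}^2+\partial_{c_{\pi/2}}^2-\partial_{\mathbf 1}^2)F$ in the sense of distributions. For each $x$,
\[
\partial_v\partial_{v'}[\sigma(x)]_+=v(x)v'(x)\,\partial_{\mathbf 1}^2[\sigma(x)]_+ .
\]
Hence $\Box[\sigma(x)]_+=0$, and all second derivatives of $\mathcal A$ are dominated by multiples of the measure $\partial_{\mathbf 1}^2\int[\sigma]_+$. On a line $\sigma+\R\mathbf 1$ with $\sigma$ nonconstant, this measure is the law of $-\sigma(x)$, which is absolutely continuous. So $\mathcal A\in W^{2,1}_{\rm loc}(V)$, and $D_h\mathcal A=o(h^2)$ in $L^1_{\rm loc}$. By \eqref{add}, $|D_h\zeta|\le N(D_h\mathcal A)$ locally in $\mathcal D$. Therefore $\Box\zeta=0$ in $\mathcal D$, for every coordinate $x_k$.

The vectors $\F\delta_x$ are limits of multiples of $\mathcal A\sigma$ for the small bumps
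\begin{equation}\label{bumps}
\sigma(x')=\sum_k\cos2\pi(x'_k-x_k)-d+u,\qquad u\downarrow0,
\end{equation}
which lie in $\mathcal D$. We may thus define $\phi_0(x)=N(\F\delta_x)$ and $g(\sigma)=\int[\sigma]_+\phi_0-\zeta(\sigma)$. The function $g$ is continuous, is nonnegative by convexity of $N$, and satisfies $\Box g=0$ in $\mathcal D$.

Choose a regular $\tau$ with $0<\max\tau<-c_0\int\tau$, by perturbing a bump \eqref{bumps}. Every $\sigma\le\tau$ in $V$ then lies in $\mathcal D$. Asgeirsson's theorem \cite[\S7.3]{Hor} states the following. If $U(\xi,\xi')$ solves $\Delta_\xi U=\Delta_{\xi'}U$ near $\{|\xi|+|\xi'|\le r\}\subset\R^2\times\R^2$, then $U(\cdot,0)$ and $U(0,\cdot)$ have the same mean over the circle of radius $r$. Apply it, after mollifying $g$, to
\[
U(\xi,\xi')=g(\sigma-r+\xi_1c_0+\xi_2c_{\pi/2}+\xi_1'),\qquad\sigma\le\tau .
\]
Doing so for each coordinate in turn, and averaging over $\alpha\in[0,2\pi]^d$, gives
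\[
\operatorname*{avg}_\alpha g\Big(\tau-r\sum_k\big(1-\cos(2\pi x_k-\alpha_k)\big)\Big)=\operatorname*{avg}_\alpha g\Big(\tau-r\sum_k(1-\cos\alpha_k)\Big).
\]
Let $r\to\infty$. On the left, the positive part of the argument is bounded and supported in a ball of radius $O(r^{-1/2})$. Since $N$ and $x\mapsto\F\delta_x$ are Lipschitz, the left side is $O(r^{-(d+1)/2})$. If $g(\tau)>0$, the angles near $0$ make the right side at least a positive multiple of $r^{-d/2}$. Hence $g(\tau)=0$.

Finally, we show that $[\tau]_+$ is not the only minimizer for its data. Take a linear functional $\ell\le N$ with $\ell(\mathcal A\tau)=\zeta(\tau)$. Since $g(\tau)=0$, we have $\ell(\F\delta_x)=\phi_0(x)$ on $O=\{\tau>0\}$. Consider small bumps \eqref{bumps} whose positive parts are supported in $O$, on sets of measure less than $|O|/|\Omega|$. Each satisfies
\[
\eta(\sigma)=\zeta(\sigma)\le\int[\sigma]_+\phi_0=\ell(\mathcal A\sigma).
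\]
Their data generate a convex cone whose closure contains $\F\delta_x$ for all $x\in O$. A nonzero trigonometric polynomial that is nonnegative on $O$ has positive integral against $[\tau]_+$. So $\mathcal A\tau$ lies in the interior of the closure, and hence in the cone itself.

By Carath\'eodory's theorem, a positive combination of at most $|\Omega|$ such bumps has data $\mathcal A\tau$. Its cost is at most $\ell(\mathcal A\tau)=N(\mathcal A\tau)$, so it is a minimizer. Its support has measure less than $|O|$, so it differs from $[\tau]_+$. This is a contradiction. \qed

\end{document}
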